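\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{example}{\bf Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{An end-corrected splitting method for sectorial complex symmetric systems, and the deterministic minimax residual after $N$ real solves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Salkuyeh proved that the two-step scale-splitting (TSCSP) method for $(W+iT)z=b$ converges when $W$ and $T$ are symmetric positive definite, and optimized its parameter. We optimize instead over all deterministic algorithms built from the same operations: products with $W$ and $T$, and real solves with positive definite matrices $\alpha W+\beta T$. Let $W$ and $T$ be symmetric positive semidefinite with $W+T$ positive definite. We give a parameter-free method which, with $N\ge2$ real solves with the single matrix $W+T$, leaves a relative residual of at most $(\sqrt2-1)^{N-2}/\sqrt2$ in the $(W+T)^{-1}$-norm. We prove that no deterministic algorithm with $N$ solves has a smaller worst-case bound, provided that the dimension is large compared with the number of its solves and products. The result extends, in the norms defined by the matrices $\alpha W+\beta T$, to numerical ranges in a known sector of half-angle $h<\pi/2$, where the exact value is $\sin h\,\tan^{N-2}(h/2)$. We also show that, for each individual pair and each parameter, the convergence factor of TSCSP can be matched or improved with one factorization and asymptotically half as many solves.

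\section{Introduction}\label{SEC1}

Our subject is the linear system
\begin{equation}\label{sys}
Az=(W+iT)z=b,\qquad z,b\in\C^n,
\end{equation}
with real symmetric $n\times n$ matrices $W$ and $T$. The case studied most often is the \emph{semidefinite case}, in which $W$ and $T$ are positive semidefinite and $W+T$ is positive definite. Implicit time stepping and the frequency response of damped structures lead to such systems; see \cite{AK,MHSS}.

Many methods reduce \eqref{sys} to real positive definite systems. We call a positive definite matrix $\alpha W+\beta T$, $\alpha,\beta\in\R$, a \emph{definite combination}. A \emph{real solve} is the solution of one system with such a matrix and a real right-hand side, so a complex right-hand side costs two real solves. The PMHSS method of Bai et al.\ \cite{PMHSS} with preconditioning matrix $W$, the GSOR method of Salkuyeh et al.\ \cite{GSOR}, the scale-splitting (SCSP) method of Hezari et al.\ \cite{SCSP} and the CRI method of Wang et al.\ \cite{CRI} all consist of real solves and matrix-vector products. So does the following method of Salkuyeh \cite{TSCSP} (see also Zheng et al.\ \cite{DSS}).

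\medskip
\noindent{\bf The TSCSP iteration method}: Fix $\alpha>0$ and $z^{(0)}\in\C^n$. For $k\ge0$, solve
\[
\begin{cases}
(\alpha W+T)z^{(k+\frac12)}=i(W-\alpha T)z^{(k)}+(\alpha-i)b,\\
(W+\alpha T)z^{(k+1)}=i(\alpha W-T)z^{(k+\frac12)}+(1-\alpha i)b.
\end{cases}
\]

One iteration takes four real solves. According to \cite[Theorems 1 and 2]{TSCSP}, the iteration matrix $\cG_\alpha$ has spectral radius less than one if $W$ and $T$ are both positive definite, and the best $\alpha$ is expressed through the eigenvalues of $W^{-1}T$. Even for the best $\alpha$ the spectral radius can be arbitrarily close to one, and it equals one if $T$ is singular. Salkuyeh and Siahkolaei \cite{TTSCSP} later used different parameters in the two half-steps. They obtained convergence for singular $T$ under conditions on the parameters, and minimized an upper bound for the spectral radius.

Better uniform bounds are known for methods with a single inner matrix. For an angle $\theta$ put
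\begin{equation}\label{rot}
H=\cos\theta\,W+\sin\theta\,T,\quad K=\cos\theta\,T-\sin\theta\,W,\quad e^{-i\theta}b=f+ig,
\end{equation}
with $f,g\in\R^n$. For $z=x+iy$, system \eqref{sys} becomes $(H+iK)(x+iy)=f+ig$. Up to scaling, the preconditioned GSOR method of Hezari et al.\ \cite{PGSOR} reads as follows.

\medskip
\noindent{\bf The PGSOR iteration method}: Fix $\omega>0$ and $x,y\in\R^n$. Alternate the two updates
\begin{equation}\label{sor}
\begin{cases}
x\leftarrow x+\omega H^{-1}(f-Hx+Ky),\\
y\leftarrow y+\omega H^{-1}(g-Kx-Hy).
\end{cases}
\end{equation}

If $H$ is positive definite and $H^{-1}K$ has spectral radius $\tan h$, the best convergence factor of \eqref{sor} is $\tan(h/2)$ per real solve \cite{PGSOR}. In the semidefinite case with $\theta=\pi/4$ this is at most $\sqrt2-1$. The same uniform factor results from conjugate gradient or Chebyshev acceleration of the preconditioners of Axelsson and Kucherov \cite{AK} and of Axelsson and Salkuyeh \cite{AS}, and we know of no smaller one.

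For a finite number of solves, the closest result is due to Freund and Ruscheweyh \cite{FR}; see also Freund \cite{Freund}. Put
\begin{equation}\label{EN}
E_N(h)=\sin h\,\tan^{N-2}(h/2).
\end{equation}
They showed that the least maximum modulus on $[-\tan h,\tan h]$ of a polynomial $P$ of degree at most $k$ with $P(i)=1$ is $E_{k+1}(h)$. Applied directly, this polynomial costs $2k$ real solves. If one first spends a solve on making the residual real, so that the Krylov basis is real (compare \cite{Freund}), one gets the relative residual bound $E_N(h)/\cos h$ after $N$ real solves. This is the best bound that we can draw from earlier work.

These results optimize within a given family of iterations. They do not say whether one can do better by changing the inner matrix, as TSCSP does, or by choosing the matrices and right-hand sides adaptively. We settle this question for deterministic algorithms. If $H$ is positive definite and $H^{-1}K$ has spectral radius at most $\tan h$, then changing the first two steps and the last step of PGSOR gives the bound $E_N(h)$ for every complex $b$ (Theorem \ref{Thm1}). In sufficiently large dimension, no deterministic algorithm using $N\ge2$ real solves and a prescribed finite number of products has a smaller worst-case bound (Theorem \ref{Thm2}). The factor $\tan(h/2)$ is thus not new. What is new is that it cannot be lowered, together with the exact constant for each $N$ and a method attaining it. In the semidefinite case, Theorem \ref{Thm3} adds a comparison with TSCSP and its multi-step variants for each individual pair $(W,T)$.

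The lower bound uses the adversary technique of information-based complexity; see Nemirovski \cite{Nem}. Recent lower bounds for linear systems \cite{CEMMU,DEM,Shamir} also cover randomized algorithms, but they count matrix-vector products, whereas we count solves with adaptively chosen matrices.

We write $\sigma(\cdot)$ for the spectrum and $\rho(\cdot)$ for the spectral radius. For a positive definite $M$ we put $\|v\|_M=(v^*Mv)^{1/2}$. The space of real polynomials of degree at most $k$ is $\cP_k$.

Section \ref{SEC2} defines the method, and Section \ref{SEC3} contains the theorems and their proofs. In Section \ref{SEC4} the bound is evaluated on test problems of \cite{TSCSP}. Section \ref{SEC5} concludes.

\section{The EPGSOR iteration method}\label{SEC2}

Let $\theta\in\R$ and $0<h<\pi/2$. We abbreviate
\[
c=\cos h,\qquad s=\sin h,\qquad t=\tan h,\qquad q=\tan(h/2),
\]
so that $E_N(h)=sq^{N-2}$ and
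\begin{equation}\label{trig}
1-c=sq,\quad s=(1+c)q=\frac{2q}{1+q^2},\quad c=\frac{1-q^2}{1+q^2},\quad t=\frac{2q}{1-q^2}.
\end{equation}
Let $\cC(\theta,h)$ be the class of real symmetric pairs $(W,T)$ for which, in the notation \eqref{rot}, $H$ is positive definite and $\sigma(H^{-1}K)\subset[-t,t]$. Equivalently, the numerical range of $A$ lies in the sector $\{re^{i\varphi}:r>0,\ |\varphi-\theta|\le h\}$.

For $\theta=\pi/4$ we have $H-K=\sqrt2\,W$ and $H+K=\sqrt2\,T$. Hence the semidefinite case is exactly the class $\cC(\pi/4,\pi/4)$. Spectral information, when available, also determines a class. If $W$ is positive definite and $\sigma(W^{-1}T)\subset[\mu_-,\mu_+]$ with real $\mu_-<\mu_+$, then $(W,T)\in\cC(\theta,h)$ for
\begin{equation}\label{angles}
\theta=\frac{\arctan\mu_++\arctan\mu_-}{2},\qquad h=\frac{\arctan\mu_+-\arctan\mu_-}{2}.
\end{equation}
Indeed, a congruence takes $W$ and $T$ to $\diag(\cos\varphi_l)$ and $\diag(\sin\varphi_l)$ with $|\varphi_l-\theta|\le h$, and it takes $H$ and $K$ to $\diag(\cos(\varphi_l-\theta))$ and $\diag(\sin(\varphi_l-\theta))$.

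We call the following scheme the end-corrected PGSOR (EPGSOR) method.

\medskip
\noindent{\bf The EPGSOR iteration method}: Let $N\ge3$.
\begin{enumerate}
\item Solve $Hu=cf$ and $Hv=g-Ku$. Set $x=cu$ and $y=cv$.
\item For $j=3,\ldots,N$, perform the first update in \eqref{sor} if $j$ is odd and the second if $j$ is even, with
\[
\omega=1-q^2\quad\text{for }j<N,\qquad\omega=c\quad\text{for }j=N.
\]
\item Return $z_N=x+iy$.
\end{enumerate}
For $N=2$, return $z_2=c^2H^{-1}(f+ig)$.

\medskip
The method makes $N$ real solves, all with $H$. Every iterate is a linear combination of the results of these solves, so at most $N$ vectors have to be multiplied by $W$ and $T$. The number $N\ge3$ need not be fixed in advance, because both values of $\omega$ use the same solve. A nonzero initial guess is handled by applying the method to the residual equation. In the semidefinite case we take $\theta=h=\pi/4$. Then $H=(W+T)/\sqrt2$, $c=1/\sqrt2$ and $1-q^2=2(\sqrt2-1)$, and nothing has to be estimated.

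The value $1-q^2$ is the optimal PGSOR parameter of \cite{PGSOR}. The idea of altering the early steps of SOR to improve error norms goes back to Sheldon \cite{Sheldon} and to Golub and Varga \cite{GV}.

\section{Convergence and optimality of the EPGSOR iteration method}\label{SEC3}

We begin with the upper bound.

\begin{thm}\label{Thm1}
Let $(W,T)\in\cC(\theta,h)$, $b\in\C^n$, $z_*=A^{-1}b$ and $N\ge2$. For every definite combination $M$,
\[
\|b-Az_N\|_{M^{-1}}\le E_N(h)\|b\|_{M^{-1}},\qquad\|z_*-z_N\|_M\le E_N(h)\|z_*\|_M.
\]
If $WT=TW$, both inequalities also hold in the Euclidean norm.
\end{thm}

\begin{proof}
Choose a real $V$ with $V^THV=I$ and $V^TKV=\diag(\lambda_l)$. In the coordinates $V^{-1}z$ and $V^T(f+ig)$, the system and the method decouple into scalar problems
\[
(1+i\lambda)z=f+ig,\qquad f,g\in\R,\quad\lambda=t\cos\tau,\quad\tau\in[0,\pi].
\]
The matrix $V^TMV$ is diagonal, and if $WT=TW$ we can choose $V$ so that $V^TV$ is diagonal. The scalar error is the scalar residual divided by $1+i\lambda$. It therefore suffices to prove $|r_N|\le sq^{N-2}|f+ig|$ for the final scalar residual $r_N$.

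For $N=2$ this residual is $(s^2-ic^2\lambda)(f+ig)$, and $s^4+c^4\lambda^2\le s^4+c^2s^2=s^2$.

Let $N\ge3$, and let $r_j$ be the residual after $j\ge2$ solves. The real numbers
\[
\chi_j=sf\sin\tau\,\sin j\tau+g\cos j\tau
\]
satisfy $\chi_j=2\cos\tau\,\chi_{j-1}-\chi_{j-2}$. We claim that
\begin{equation}\label{rj}
r_j=s(-iq)^{j-2}(\chi_{j-1}+iq\chi_{j-2}),\qquad2\le j\le N-1.
\end{equation}
Step 1 gives $x=c^2f$ and $y=cg-c^2\lambda f$. Since $c\lambda=s\cos\tau$,
\[
f-x+\lambda y=s^2f\sin^2\tau+sg\cos\tau=s\chi_1,\qquad g-\lambda x-y=(1-c)g=sq\chi_0.
\]
This is \eqref{rj} for $j=2$. Assume \eqref{rj} for some $j$. The next step adds $\omega\re r_j$ to $z$ if $j$ is even, and $i\omega\im r_j$ if $j$ is odd. In both cases the increment is $\omega s(-iq)^{j-2}\chi_{j-1}$. Hence
\begin{equation}\label{step}
r_{j+1}=s(-iq)^{j-2}\bigl[(1-\omega)\chi_{j-1}+i(q\chi_{j-2}-\omega t\cos\tau\,\chi_{j-1})\bigr].
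\end{equation}
For $\omega=1-q^2$ we have $\omega t=2q$, and the bracket equals $q^2\chi_{j-1}-iq\chi_j=-iq(\chi_j+iq\chi_{j-1})$. This proves \eqref{rj}.

For $j=N-1$ and $\omega=c$, Eqs.\ \eqref{step} and \eqref{trig} give
\[
|r_N|=sq^{N-2}\bigl|s\chi_{N-2}+i\bigl(\chi_{N-3}-(1+c)\cos\tau\,\chi_{N-2}\bigr)\bigr|.
\]
Write $\chi_j=B\cos(j\tau-\tau_0)$, where $B^2=s^2f^2\sin^2\tau+g^2\le f^2+g^2$, and put $\eta=(N-2)\tau-\tau_0$. Then $\chi_{N-2}=B\cos\eta$ and $\chi_{N-3}=B\cos(\eta-\tau)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\frac{|r_N|^2}{(sq^{N-2})^2}
&=B^2\bigl[s^2\cos^2\eta+(\sin\eta\sin\tau-c\cos\eta\cos\tau)^2\bigr]\\
&\le B^2\bigl[s^2\cos^2\eta+\sin^2\eta+c^2\cos^2\eta\bigr]=B^2\le f^2+g^2.\qedhere
\end{align*}
\end{proof}

The corrections at the ends are needed for this bound. Apply PGSOR with $\omega=1-q^2$ and zero initial guess to the scalar problem with $\lambda=t$, $f=0$, $g=1$. The same induction gives $r_j=-(-iq)^j\bigl(j/q+i(j-1)\bigr)$. Thus $|r_N|\ge Nq^{N-1}$, which is more than $N/2$ times $E_N(h)$.

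To show that Theorem \ref{Thm1} is best possible, we specify the competitors. An \emph{$(N,L)$-algorithm} knows $n$, $\theta$, $h$ and $b$, and learns about $W$ and $T$ through requests of two kinds.
\begin{itemize}
\item \emph{Product.} It submits $v\in\R^n$ and receives $Wv$ and $Tv$.
\item \emph{Solve.} It submits $\alpha,\beta\in\R$ and $y\in\R^n$. It receives $(\alpha W+\beta T)^{-1}y$ if $\alpha W+\beta T$ is positive definite, and a refusal otherwise.
\end{itemize}
It makes at most $N$ answered solves and at most $L$ other requests, and then returns a vector $z\in\C^n$. Each request, and $z$ itself, is an arbitrary function of the earlier replies. No linearity or continuity is assumed. The definition covers the methods of Section \ref{SEC1}, also with adaptive parameters and with Krylov or Anderson acceleration. EPGSOR is an $(N,N)$-algorithm.

The hard pairs come from a rational Gauss--Lobatto rule for the probability measure $\nu_0$ on $[-t,t]$ defined by
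\[
\int F\,d\nu_0=\frac1{\pi c}\int_0^\pi\frac{F(t\cos\tau)}{1+t^2\cos^2\tau}\,d\tau.
\]
Part (a) of the next lemma follows the classical pattern for Bernstein--Szeg\H{o} weights \cite[Section 2.6]{Szego}. Part (b) extends the lower bound of \cite{FR} from polynomials to rational functions with real poles. It will be essential that $\nu_0$ does not depend on these poles.

\begin{lem}\label{Lem1}
Let $k\ge1$ and $D(\lambda)=\prod_{j=1}^{k-1}(1+a_j\lambda)$, where the $a_j$ are real and $|a_j|<1/t$. There is a positive measure $\nu$, whose support consists of $k+1$ points of $[-t,t]$ including $\pm t$, with the following properties.\\
(a) $\int P/D^2\,d\nu=\int P/D^2\,d\nu_0$ for all $P\in\cP_{2k-1}$. In particular, $\int d\nu=1$ and $\int\lambda\,d\nu=0$.\\
(b) $\int|P/D|\,d\nu\ge sq^{k-1}|P(i)/D(i)|$ for all complex polynomials $P$ of degree at most $k$.
\end{lem}

\begin{proof}
Substitute $\lambda=\lambda(w)=\frac t2(w+w^{-1})$. By \eqref{trig}, the point $w_0=-iq$ satisfies $\lambda(w_0)=i$. Define $w_j\in(-1,1)$ by $a_jt=-2w_j/(1+w_j^2)$, and put
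\begin{align*}
\Delta(w)&=\prod_{j=1}^{k-1}(1-w_jw),&G(w)&=(1+q^2w^2)\Delta(w)^2,\\
\Delta^*(w)&=\prod_{j=1}^{k-1}(w-w_j),&G^*(w)&=(w^2+q^2)\Delta^*(w)^2.
\end{align*}
With $C=\prod_{j=1}^{k-1}(1+w_j^2)^{-1}$, direct multiplication shows that
\begin{equation}\label{fact}
D(\lambda)=Cw^{1-k}\Delta\Delta^*,\qquad1+\lambda^2=\frac{(1+q^2w^2)(w^2+q^2)}{(1-q^2)^2w^2}.
\end{equation}
The function $\Theta=G^*/G$ is a Blaschke product of degree $2k$ with real coefficients, and $\Theta(\pm1)=1$. On the unit circle $w\Theta'/\Theta=|\Theta'|>0$. So the equation $\Theta(\zeta)=1$ has $2k$ simple roots on the circle, namely $\pm1$ and $k-1$ conjugate pairs. It follows that $G^*-G$ has degree exactly $2k$ and no other zeros. Summing over these roots, define
\[
\int F\,d\nu=\frac1c\sum_\zeta\frac{F(\lambda(\zeta))}{(1+\lambda(\zeta)^2)\,|\Theta'(\zeta)|}.
\]
This measure has the required support.

(a) By \eqref{fact}, there is a polynomial $p$ of degree at most $4k-2$ such that
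\[
R(w):=\frac{P(\lambda)}{(1+\lambda^2)D(\lambda)^2}=\frac{w\,p(w)}{G(w)G^*(w)}.
\]
Consider
\[
\Phi=\frac{R}{w(\Theta-1)}=\frac{p}{G^*(G^*-G)}=-\frac Rw+\frac{p}{G(G^*-G)}.
\]
The middle expression shows that $\Phi$ has no poles with $|w|>1$ and is $O(w^{-2})$ at infinity. Hence its residues in the closed unit disc add up to zero. The residue at a root $\zeta$ is $R(\zeta)/|\Theta'(\zeta)|$. By the last expression, the residues in the open disc are those of $-R/w$. Therefore
\[
\sum_\zeta\frac{R(\zeta)}{|\Theta'(\zeta)|}=\frac1{2\pi i}\oint_{|w|=1}R(w)\frac{dw}w=\frac1\pi\int_0^\pi R(e^{i\tau})\,d\tau,
\]
which is the identity in (a). The two particular cases are $P=D^2$ and $P=\lambda D^2$.

(b) Let $F=P/D$, and now let $p(w)=C^{-1}w^kP(\lambda(w))$. Then $p$ is a polynomial of degree at most $2k$, and $F(\lambda)=p/(w\Delta\Delta^*)$. The function
\[
\Psi(w)=\frac{p(w)}{(G^*(w)-G(w))(w+iq)(1+iqw)}
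\]
is $O(w^{-2})$ at infinity. So its residues at the roots $\zeta$, at $w_0$ and at $1/w_0$ add up to zero.

At a root $\zeta$ we have $(G^*-G)'=G\Theta'$, $|\Delta^*|=|\Delta|$ and $|(\zeta+iq)(1+iq\zeta)|=|1+q^2\zeta^2|$. By \eqref{fact}, the residue there has modulus
\[
\frac{|F(\lambda(\zeta))|}{|1+q^2\zeta^2|^2\,|\Theta'(\zeta)|}
=\frac{|F(\lambda(\zeta))|}{(1-q^2)^2(1+\lambda(\zeta)^2)\,|\Theta'(\zeta)|}.
\]
The sum of these moduli is $c(1-q^2)^{-2}\int|F|\,d\nu=(1-q^4)^{-1}\int|F|\,d\nu$.

Since $G^*(w_0)=0$ and $G(w_0)=(1-q^4)\Delta(w_0)^2$, the residue at $w_0$ is
\[
-\frac{w_0F(i)}{(1-q^4)(1+q^2)}\cdot\frac{\Delta^*(w_0)}{\Delta(w_0)}.
\]
From $p(1/w)=w^{-2k}p(w)$ and $G(1/w)=w^{-2k}G^*(w)$ we get $\Psi(1/w)=-w^2\Psi(w)$. Thus $\Psi\,dw$ is invariant under $w\mapsto1/w$, and the residue at $1/w_0$ equals the residue at $w_0$. The triangle inequality now gives
\[
\int|F|\,d\nu\ge\frac{2q}{1+q^2}\,|F(i)|\prod_{j=1}^{k-1}\left(\frac{q^2+w_j^2}{1+q^2w_j^2}\right)^{1/2}\ge sq^{k-1}|F(i)|.\qedhere
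\]
\end{proof}

We can now prove the lower bound.

\begin{thm}\label{Thm2}
Let $\theta\in\R$, $0<h<\pi/2$, $N\ge2$, $L\ge0$ and $n\ge4(N+L+2)$. Let $b\in\C^n$ have linearly independent real and imaginary parts. For every $(N,L)$-algorithm and every $\varepsilon\in(0,1)$, there are a pair $(W,T)\in\cC(\theta,h)$ and a definite combination $M$ such that the output $z$ satisfies
\[
\|b-Az\|_{M^{-1}}\ge(1-\varepsilon)E_N(h)\|b\|_{M^{-1}}.
\]
If $h\le\pi/4$, one can take $M=H$.
\end{thm}

\begin{proof}
We first answer the requests, and afterwards construct a pair that agrees with all the answers. We work with $H$, $K$, $f$ and $g$ from \eqref{rot}. The vectors $f$ and $g$ are linearly independent.

A solve with $\alpha'H+\beta'K$ is refused unless $\alpha'>t|\beta'|$. After scaling, the $j$th answered solve then has matrix $H+a_jK$, where $|a_j|<1/t$, and some right-hand side $y_j$. From now on, ``solve'' means an answered solve. When the algorithm has produced $z$, we append solves with $H$ until there are exactly $N$, and then products with $\re z$ and $\im z$. At most $N+L+2$ requests occur in all.

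\smallskip
\emph{Step 1: the data maintained.}
Let $\cR$ be the ring of real rational functions of $\lambda$ without poles in $[-t,t]$. Give $\cR^m$ the inner product $\langle\xi,\eta\rangle=\sum_l\int_{-t}^t\xi_l\eta_l\,d\lambda$, denote its coordinate vectors by $e_l$, and regard $\cR^m$ as a subset of $\cR^{m+1}$. We maintain
\begin{itemize}
\item an integer $m$ and a basis $\gamma_1,\ldots,\gamma_m$ of the $\cR$-module $\cR^m$;
\item subspaces $U,Y\subset\R^n$ and injective $\R$-linear maps $\phi:U\to\cR^m$ and $\psi:Y\to\cR^m$;
\item an $\cR$-linear map $\Lambda:\cR^m\to\cR$ with $\Lambda\gamma_l=0$ for $l\ge3$.
\end{itemize}
They will always satisfy
\begin{equation}\label{pair}
u^Ty=\langle\phi u,\psi y\rangle+\int(\Lambda\phi u)(\Lambda\psi y)\,d\nu_0,\qquad u\in U,\ y\in Y.
\end{equation}
In this picture $H$ will act as the identity and $K$ as multiplication by $\lambda$. The map $\Lambda$ will extract the component that carries almost all of the norm of $b$. Initially $m=2$, $U=\{0\}$, $Y=\operatorname{span}\{f,g\}$, $\psi f=\gamma_1=e_1$, $\psi g=\gamma_2=e_2$ and $\Lambda=0$.

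We use two operations, each of which preserves \eqref{pair} and injectivity.

\emph{Inserting $v\in\R^n$ into $U$.} If $v\in U$, do nothing. Otherwise choose $\xi\in\psi(Y)$ with $\langle\xi,\psi y\rangle=v^Ty$ for all $y\in Y$, which is possible since $\psi$ is injective. Add $v$ to $U$, put $\phi v=\gamma_{m+1}=\xi+e_{m+1}$ and $\Lambda\gamma_{m+1}=0$, and increase $m$ by one.

\emph{Realizing $\xi\in\cR^m$ in $U$.} If $\xi\in\phi(U)$, take $u=\phi^{-1}\xi$. Otherwise consider the vectors $u\in\R^n$ that satisfy \eqref{pair} for all $y\in Y$, with $\xi$ in place of $\phi u$. They form an affine space of dimension $n-\dim Y$. As long as $\dim U+\dim Y<n$, one of them lies outside $U$. Add it to $U$ and put $\phi u=\xi$.

The same two operations are defined for $Y$ by symmetry.

\smallskip
\emph{Step 2: the answers.}
For a product with $v$, insert $v$ into $U$, realize $\phi v$ and $\lambda\phi v$ in $Y$, and give the two resulting vectors as $Hv$ and $Kv$. For the $j$th solve, insert $y_j$ into $Y$, realize $\psi y_j/(1+a_j\lambda)$ in $U$, and give the resulting vector. Each request raises $\dim U+\dim Y$ by at most three. Hence
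\begin{equation}\label{dim}
\dim U+\dim Y\le2+3(N+L+2)\le n-N
\end{equation}
throughout, and all the operations can be carried out.

The map $\Lambda$ is changed once, when the second solve has been requested but not yet answered. Let $\cF_0$ be the submodule generated by the current $\gamma_l$ with $l\ge3$. Until the first solve is answered, $\phi(U)\subset\cF_0$ and $\psi(Y)\subset\R\gamma_1+\R\gamma_2+\cF_0$. So $\psi y_1\in\kappa_1\gamma_1+\kappa_2\gamma_2+\cF_0$ for some real $\kappa_1,\kappa_2$. Put $\cF_1=\cR(\kappa_1\gamma_1+\kappa_2\gamma_2)+\cF_0$. Until the second solve is answered,
\begin{equation}\label{early}
\phi(U)\subset\cF_1,\qquad\psi(Y)\subset\R\gamma_1+\R\gamma_2+\cF_1.
\end{equation}
Once $a_2$ is known, choose real $d_1,d_2$ with $\kappa_1d_1+\kappa_2d_2=0$ such that $d=d_1+id_2$ satisfies
\begin{equation}\label{large}
\frac{|d|^2}{|d|^2+C_0}\ge(1-\varepsilon)^2,\qquad\text{where }C_0=\frac{4t}{1-|a_2|t}.
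\end{equation}
Redefine $\Lambda\gamma_1=d_1(1+a_2\lambda)$ and $\Lambda\gamma_2=d_2(1+a_2\lambda)$. The new $\Lambda$ vanishes on $\cF_1$, hence on $\phi(U)$, so \eqref{pair} remains true.

\smallskip
\emph{Step 3: counting degrees.}
Let $D_j=\prod_{l=3}^j(1+a_l\lambda)$, with $D_2=1$. For $2\le j\le N$, from the answer to the $j$th solve until the answer to the next one, if any, we have
\begin{equation}\label{deg}
\Lambda\phi(U)\subset\cP_{j-2}/D_j,\qquad\Lambda\psi(Y)\subset\cP_{j-1}/D_j.
\end{equation}
Indeed, by \eqref{early}, $\Lambda\psi(Y)\subset\R(1+a_2\lambda)$ when the second solve is answered. Its answer is therefore mapped by $\Lambda\phi$ to a constant, which gives \eqref{deg} for $j=2$. Insertions do not enlarge the two spaces on the left. A product adds $\Lambda\phi v$ and $\lambda\Lambda\phi v$ to $\Lambda\psi(Y)$, and both lie in $\cP_{j-1}/D_j$. The next solve adds an element of $\cP_{j-1}/D_{j+1}$ to $\Lambda\phi(U)$. Since $\cP_l/D_j\subset\cP_{l+1}/D_{j+1}$ for all $l$, induction gives \eqref{deg}.

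After the last request, let $\nu$ be the measure of Lemma \ref{Lem1} for $k=N-1$ and $D=D_N$. By \eqref{deg}, the integrand in \eqref{pair} lies in $\cP_{2k-1}/D^2$. By part (a) of the lemma, \eqref{pair} holds with $\nu$ in place of $\nu_0$.

\smallskip
\emph{Step 4: the matrices.}
The space $\cR^m$ has infinite dimension over $\R$. By \eqref{dim}, it has a real subspace $\cV$ of dimension $n-N$ that contains $\phi(U)+\psi(Y)$. The real Hilbert space $\cX=L^2(\nu)\oplus\cV$ has dimension $n$; denote its inner product by $(\cdot,\cdot)$. Let $X$ act on $L^2(\nu)$ as multiplication by $\lambda$, and on $\cV$ as multiplication by $\lambda$ followed by orthogonal projection onto $\cV$. Then $X$ is self-adjoint and $\{-t,t\}\subset\sigma(X)\subset[-t,t]$. Define the injective map $J:\cV\to\cX$ by $J\xi=\Lambda\xi\oplus\xi$. Eq.\ \eqref{pair} becomes $u^Ty=(J\phi u,J\psi y)$.

We claim that there is an invertible linear map $Z:\R^n\to\cX$ with
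\begin{equation}\label{Z}
Zu=J\phi u\quad(u\in U),\qquad Z^*J\psi y=y\quad(y\in Y).
\end{equation}
Let $Y'$ be the dual space of $Y$. Define $\pi_1:\R^n\to Y'$ and $\pi_2:\cX\to Y'$ by $(\pi_1v)(y)=v^Ty$ and $(\pi_2\eta)(y)=(\eta,J\psi y)$. Both maps are onto, so their kernels have equal dimension, and $\pi_2J\phi=\pi_1$ on $U$. Thus $J\phi$ maps $U\cap\ker\pi_1$ injectively into $\ker\pi_2$. Extend this restriction to an isomorphism $\ker\pi_1\to\ker\pi_2$. Together with $J\phi$, it defines $Z$ on $U+\ker\pi_1$. On a basis of a complement, choose any values with $\pi_2Zv=\pi_1v$. Then $\pi_2Z=\pi_1$, which is the second condition in \eqref{Z}. If $Zv=0$, then $v\in\ker\pi_1$, and so $v=0$. This proves the claim.

Put $H=Z^*Z$ and $K=Z^*XZ$, and define $W$ and $T$ by inverting \eqref{rot}. Then $(W,T)\in\cC(\theta,h)$. The matrix $\alpha'H+\beta'K$ is positive definite exactly when $\alpha'>t|\beta'|$, so the refusals were correct. If $u\in U$ and $y\in Y$ satisfy $\psi y=(\alpha'+\beta'\lambda)\phi u$, then $(\alpha'I+\beta'X)J\phi u=J\psi y$, and \eqref{Z} gives $(\alpha'H+\beta'K)u=y$. Every answer in Step 2 has this form. Hence the algorithm, run on $(W,T)$, receives exactly these answers and returns $z$.

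\smallskip
\emph{Step 5: the residual.}
Extend all maps and inner products to the complexified spaces. Let $M=H+aK$, where $a=0$ if $h\le\pi/4$ and $a=a_2$ otherwise. By \eqref{Z}, $\|y\|_{M^{-1}}^2=(J\psi y,(I+aX)^{-1}J\psi y)$ for $y\in Y+iY$. Therefore
\begin{equation}\label{norm}
0\le\|y\|_{M^{-1}}^2-\int\frac{|\Lambda\psi y|^2}{1+a\lambda}\,d\nu\le\frac{\langle\psi y,\psi y\rangle}{1-|a_2|t}.
\end{equation}
Because of the two appended products, $r=f+ig-(H+iK)z$ lies in $Y+iY$, and
\[
F:=\Lambda\psi r=d(1+a_2\lambda)-(1+i\lambda)\Lambda\phi z.
\]
By \eqref{deg}, $FD$ is a polynomial of degree at most $k$. Moreover $F(i)=d(1+ia_2)$. Since $\int(1+a\lambda)\,d\nu=1$, the Cauchy--Schwarz inequality and Lemma \ref{Lem1}(b) give
\[
\|b-Az\|_{M^{-1}}^2\ge\int\frac{|F|^2}{1+a\lambda}\,d\nu\ge\Bigl(\int|F|\,d\nu\Bigr)^2\ge E_N(h)^2|d|^2(1+a_2^2).
\]
On the other hand, \eqref{norm} with $y=f+ig$ gives
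\[
\|b\|_{M^{-1}}^2\le|d|^2\int\frac{(1+a_2\lambda)^2}{1+a\lambda}\,d\nu+C_0.
\]
If $h>\pi/4$, then $a=a_2$ and the last integral equals $1$. If $h\le\pi/4$, then $a=0$ and $t\le1$, so it equals $1+a_2^2\int\lambda^2\,d\nu\le1+a_2^2$. In both cases $\|b\|_{M^{-1}}^2\le(1+a_2^2)(|d|^2+C_0)$, and the theorem follows from \eqref{large}.
\end{proof}

In the setting of \cite{TSCSP}, the two theorems combine as follows.

\begin{cor}\label{Cor1}
Let $L\ge N\ge2$ and $n\ge4(N+L+2)$, and let $b$ have linearly independent real and imaginary parts. Then
\[
\min_{(N,L)\text{\rm-algorithms}}\ \sup_{(W,T)}\ \frac{\|b-Az\|_{(W+T)^{-1}}}{\|b\|_{(W+T)^{-1}}}=\frac{(\sqrt2-1)^{N-2}}{\sqrt2},
\]
where the supremum is over symmetric positive semidefinite $W$ and $T$ with $W+T$ positive definite. The minimum is attained by EPGSOR with $\theta=h=\pi/4$. The same is true if the supremum is restricted to positive definite $W$ and $T$.
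\end{cor}

\begin{proof}
Theorem \ref{Thm1} gives the upper bound. For $h<\pi/4$, every pair in $\cC(\pi/4,h)$ consists of positive definite matrices. Apply Theorem \ref{Thm2} to these classes with $M=H=(W+T)/\sqrt2$, and let $\varepsilon\to0$ and $h\to\pi/4$.
\end{proof}

Corollary \ref{Cor1} concerns the worst pair. On a particular pair, for example one whose spectrum consists of two tight clusters, a well-tuned TSCSP iteration can converge faster than this bound. The next theorem shows that, even then, changing the inner matrix brings no gain in the convergence factor. It uses the device of a real initial residual recalled in Section \ref{SEC1}. We write $H_\vartheta=\cos\vartheta\,W+\sin\vartheta\,T$.

\begin{thm}\label{Thm3}
Let $W$ and $T$ be symmetric positive semidefinite with $W+T$ positive definite. Let $\theta_1,\ldots,\theta_m\in[0,\pi/2]$ be such that all $H_{\theta_j}$ are positive definite, let $\beta_1,\ldots,\beta_m\in\C$, and consider the $m$-step iteration matrix
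\[
\cG=\prod_{j=1}^m\bigl(I-\beta_jH_{\theta_j}^{-1}A\bigr).
\]
Define $H$ and $K$ by \eqref{rot} with $\theta=(\theta_1+\cdots+\theta_m)/m$, and put
\[
\varrho=\rho(\cG)\exp\Bigl(-\frac12\sum_{j=1}^m(\theta_j-\theta)^2\Bigr).
\]
Then $H$ is positive definite. For every $b\in\C^n$ and $k\ge1$, one can compute with $mk+1$ real solves with $H$ a vector $z$ such that, for every definite combination $M$,
\[
\|b-Az\|_{M^{-1}}\le\sqrt{1+\rho(H^{-1}K)^2}\;\varrho^k\,\|b\|_{M^{-1}}.
\]
\end{thm}

\begin{proof}
A real congruence takes $W$ and $T$ to $\diag(\cos\varphi_l)$ and $\diag(\sin\varphi_l)$ with $\varphi_l\in[0,\pi/2]$. The assumption on $H_{\theta_j}$ means that $|\varphi_l-\theta_j|<\pi/2$ for all $l$ and $j$. Hence $|\varphi_l-\theta|<\pi/2$, the matrix $H$ is positive definite, and $H^{-1}K$ has the eigenvalues $\lambda_l=\tan(\varphi_l-\theta)$. Put $\delta_j=\theta_j-\theta$ and
\[
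\ell_j(\lambda)=\cos\delta_j+\lambda\sin\delta_j,\qquad P(\lambda)=\prod_{j=1}^m\bigl(\ell_j(\lambda)-\beta_je^{i\theta}(1+i\lambda)\bigr).
\]
Then $P(i)=\prod_je^{i\delta_j}=1$. Since $\ell_j(\lambda_l)=\cos(\varphi_l-\theta_j)/\cos(\varphi_l-\theta)>0$, the eigenvalues of $\cG$ are $P(\lambda_l)/\prod_j\ell_j(\lambda_l)$. On $(-\pi/2,\pi/2)$ we have $(\log\cos)''\le-1$, so Taylor's formula gives
\[
\log\ell_j(\lambda_l)\le\delta_j\lambda_l-\delta_j^2/2.
\]
Summing over $j$ and using $\sum_j\delta_j=0$, we obtain $|P(\lambda_l)|\le\varrho$ for all $l$.

As $P(i)=1$, there is a polynomial $Q$ of degree less than $mk$ with $P^k=1-(1+i\lambda)Q$. One solve yields $H^{-1}g$ and the real vector $u=f+KH^{-1}g$. A further $mk$ solves yield the real vectors $(H^{-1}K)^jH^{-1}u$ for $0\le j<mk$, and hence
\[
z=iH^{-1}g+Q(H^{-1}K)H^{-1}u.
\]
In the scalar coordinates used in the proof of Theorem \ref{Thm1}, the residual of $z$ is $P(\lambda)^k(f+\lambda g)$. Its modulus is at most $\varrho^k\sqrt{1+\lambda^2}\,|f+ig|$, which proves the estimate.
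\end{proof}

TSCSP is the case $m=2$ with $\theta_1=\pi/2-\arctan\alpha$, $\theta_2=\arctan\alpha$ and $\beta_j=e^{-i\theta_j}$. Here $\theta=\pi/4$. Thus, for every $\alpha>0$, including the optimal one, $2k+1$ real solves with $W+T$ give a relative residual of at most
\[
\sqrt2\,\Bigl(e^{-(\arctan\alpha-\pi/4)^2}\rho(\cG_\alpha)\Bigr)^k.
\]
TSCSP needs $4k$ real solves, with two different matrices if $\alpha\ne1$, for the bound $\rho(\cG_\alpha)^k$. Theorem \ref{Thm3} applies in the same way to the two-parameter method of \cite{TTSCSP}, to CRI, and to PMHSS with preconditioning matrix $W$.

We close this section with the scope of Theorem \ref{Thm2}. Its hard pair has both $-t$ and $t$ in $\sigma(H^{-1}K)$, so exact knowledge of the extreme eigenvalues does not help. Some relation between $n$ and $L$ is necessary, since $n$ products reveal $W$ and $T$. The theorem does not cover randomized algorithms, algorithms that read the matrix entries, or solves with other matrices, such as $\alpha I+W$ in the MHSS method \cite{MHSS}.

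\section{Numerical comparison}\label{SEC4}

We report no new computer experiments. Instead we evaluate the bound of Theorem \ref{Thm1} on the three test problems of \cite{TSCSP} in which $W$ and $T$ commute. For these problems the bound holds in the Euclidean norm. In exact arithmetic, $E_N(h)<10^{-6}$ therefore guarantees the stopping criterion $\|b-Az\|_2<10^{-6}\|b\|_2$ used there. Below, $\mathcal L$ is the five-point negative Dirichlet Laplacian on an $m\times m$ grid in the unit square, with $m\ge32$.

\begin{example}\label{ex1}\rm(\cite[Example 1]{TSCSP})
Here $W=\mathcal L+(3-\sqrt3)(m+1)I$ and $T=\mathcal L+(3+\sqrt3)(m+1)I$. The eigenvalues of $W^{-1}T$ lie in $[1,2+\sqrt3]$. By \eqref{angles} we may take $\theta=\pi/3$ and $h=\pi/12$, and $E_9(h)\approx1.8\cdot10^{-7}$.
\end{example}

\begin{example}\label{ex2}\rm(\cite[Example 2]{TSCSP})
Here $W=\mathcal L-16I$ and $T=0.02\,\mathcal L+40I$ are positive definite. The parameter-free choice $\theta=h=\pi/4$ gives $E_{18}(h)\approx5.3\cdot10^{-7}$.
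\end{example}

\begin{example}\label{ex3}\rm(\cite[Example 4]{TSCSP})
Here $W={\rm tridiag}(0.5,2,0.5)$ and $T={\rm tridiag}(-0.8,2,-0.8)$. The eigenvalues of $W^{-1}T$ lie in $[2/15,18/5]$. Eq.\ \eqref{angles} gives $h\approx0.58365$, and $E_{13}(h)\approx9.91\cdot10^{-7}$.
\end{example}

Table \ref{Tbl1} compares these guarantees with the iteration counts reported in \cite{TSCSP} for optimized parameters. An iteration counts as four real solves for TSCSP and PMHSS, and as two for SCSP and GSOR. The EPGSOR entries hold for every right-hand side and all problem sizes considered.

\begin{table}[!ht]
\centering
\caption{Real solves for a relative residual below $10^{-6}$. Ranges are over the problem sizes in \cite{TSCSP}.}\label{Tbl1}
\medskip
\begin{tabular}{lccc}\hline
Method & Example \ref{ex1} & Example \ref{ex2} & Example \ref{ex3}\\ \hline
EPGSOR (proved bound) & 9 & 18 & 13\\
TSCSP (reported) & 28 & 88--104 & 32--44\\
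SCSP (reported) & 18 & 184--214 & 42--52\\
PMHSS (reported) & 80--84 & 144--152 & 112\\
GSOR (reported) & 44--54 & 152 & 50\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{SEC5}

For complex symmetric matrices with numerical range in a known sector of half-angle $h<\pi/2$, the EPGSOR method leaves a relative residual of at most $\sin h\,\tan^{N-2}(h/2)$ after $N\ge2$ real solves, in the $M^{-1}$-norm of every definite combination $M$. In sufficiently large dimension, no deterministic algorithm based on real solves and products has a better guarantee. In the semidefinite case the method needs one factorization and no spectral information. Since $E_{18}(\pi/4)<10^{-6}<E_{17}(\pi/4)$, under the assumptions of Corollary \ref{Cor1} eighteen real solves always give a relative residual below $10^{-6}$ in the $(W+T)^{-1}$-norm, and seventeen cannot guarantee it. The corresponding minimax problems for randomized algorithms and for inexact inner solves are not settled here.

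\end{document}
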